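# Storage capacity of neural networks with arbitrary decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of randomly labelled examples that a network can fit is known exactly for a single neuron. With a fully connected hidden layer, one has counting bounds that ignore the decoder and replica predictions for particular decoders. We prove a variational formula that applies to every architecture built from threshold or piecewise linear units, on Gaussian inputs of high dimension. At a load of $\alpha$ examples per weight it gives the least training error up to $2/\sqrt\alpha$, whatever the width and depth. It is therefore asymptotically exact when the capacity diverges. The proof shows that a union bound, taken at the best resolution, is tight to within one bit per weight. As applications, $K$ threshold units followed by a circuit with $t$ negations store asymptotically $\min\{\frac12\log_2K+t,\log_2K\}$ bits per weight, and intersections of $K$ halfspaces store $\frac12\log_2\log K$.

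## 1 Introduction

A good fit to the training data is informative only if the model could not have fitted noise equally well. The largest number of random labels that a model can fit, divided by its number of weights, is called its *storage capacity*. For a single neuron it equals two [10, 16]. How does it depend on what a network does after its first layer?

Mitchison and Durbin [20] studied this question for $K$ threshold units followed by a fixed Boolean function, the *decoder*. They counted the possible activation patterns and obtained the upper bound $(1+o(1))\log_2K$. This count is the same for all decoders. It cannot tell whether a decoder uses the fine detail of the weights or discards it. The replica method does distinguish between decoders, but it is not rigorous, and each architecture needs its own ansatz.

We count weights at a finite resolution instead, and impose the resulting constraint at all resolutions at once. Our results are as follows.

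- We determine, to within one bit per weight, the probability that some projection of a Gaussian data set has a prescribed empirical distribution (Theorem 4).
- We deduce a capacity formula for arbitrary architectures, with an error term that depends only on the load (Theorem 3).
- We find the capacity, and the whole curve of least training error, for the families in Table 1 (Theorem 6).

| Decoder | Bits per weight |
|---|---|
| AND (intersection of halfspaces) | $\frac12\log_2\log K$ |
| best monotone decoder | $\frac12\log_2K$ |
| best circuit with $t$ NOT gates | $\min\{\frac12\log_2K+t,\ \log_2K\}$ |
| best unrestricted decoder | $\log_2K$ |

**Table 1. Capacity of $K$ fully connected threshold units**, up to a factor $1+o(1)$ and allowing a vanishing fraction of errors. The counting bound is $\log_2K$ in every row.

## 2 Preliminaries

This section reviews earlier work, states the storage problem, and collects the Gaussian tools that we need. Logarithms are natural unless a base is shown.

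### 2.1 Related work

Baum [4] gave a construction storing a constant number of labels per weight. Replica calculations cover parity machines [3], treelike and fully connected committee machines [21, 29], and smoother activations [25, 30]. The extension to deeper networks is raised as an open direction in [25]. Stojnic [28] proved upper bounds for treelike networks. A doubly logarithmic capacity, as in the first row of Table 1, was predicted for the tempotron, a different model with one weight vector [27].

The closest rigorous work concerns projection pursuit. Bickel, Kur and Nadler [6] asked which distributions arise as projections of a Gaussian cloud whose size is proportional to its dimension. Montanari and Zhou [23] proved outer bounds in terms of Wasserstein distance, relative entropy and information dimension. They also proved a second-moment inner bound under a $\chi^2$ condition, and bounded the interpolation threshold of two-layer networks with a margin. A conjectural Parisi formula and algorithmic inner bounds appear in [24]. Our two bounds use the same functional, allow singular distributions, and have a gap per weight that is independent of $K$.

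The volume $\sqrt{\det(I+F)}$ is used to count distinguishable models in [5], and is combined with a union bound in [1]. We implement this count by a PAC-Bayesian change of measure [8]. Imposing a constraint at every scale is familiar from the generalized random energy model [11]. Our lower bound is a weighted second moment [2], followed by concentration as in [14]. The new step is the choice of weights in Lemma 5. It relies on reverse hypercontractivity, which was used for information-theoretic converses in [18].

### 2.2 Storage problem

Let $x_1,\dots,x_n\sim N(0,I_d)$ and uniform labels $y_1,\dots,y_n\in\{\pm1\}$ be independent. We fix $K$ and let $d\to\infty$ with $n/(Kd)\to\alpha>0$.

A *frame* is a matrix $W\in\mathbb R^{K\times d}$ with $WW^{\mathsf T}=I$. Every $K\times d$ matrix is a $K\times K$ matrix times a frame. Hence a network with $K$ first-layer units computes $x\mapsto h(Wx)$, where the *head* $h:\mathbb R^K\to\{\pm1\}$ contains all remaining parameters. For a family $\mathcal H$ of heads, put
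$$
\hat\nu_W=\frac1n\sum_{i=1}^n\delta_{(Wx_i,y_i)},\qquad
\mathrm{err}=\inf_{h\in\mathcal H,\,W}\hat\nu_W\big(h(z)\ne y\big).
$$
Changing one example changes $\mathrm{err}$ by at most $1/n$, so it concentrates around its mean.

Let $\partial_\varepsilon h$ be the set of $z$ such that $h$ is not constant on the open $\varepsilon$-ball around $z$. Let $\gamma=N(0,I_K)$. We call $\mathcal H$ *regular* if $\mathrm{err}$ is measurable and
$$
\sup_{h\in\mathcal H}\gamma(\partial_\varepsilon h)\le C\varepsilon\qquad\text{for some } C \text{ and all }\varepsilon>0 .
$$
The value of $C$ plays no role in our results. Every fixed architecture with threshold or piecewise linear units is regular, even with unbounded weights, because its heads are Boolean combinations of boundedly many halfspaces.

### 2.3 Fisher information and Gaussian noise

Throughout, $g$ denotes an independent standard Gaussian vector. An observation $Az+g$ of $z\in\mathbb R^K$ has Fisher information $F=A^{\mathsf T}A$. By sufficiency it is equivalent to
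$$
\sqrt q\,z+\sqrt{I-q}\,g,\qquad q=F(I+F)^{-1}.
$$
The symbols $q$ and $F$ are always related in this way. Let $\pi$ be the product of $\gamma$ and the uniform law on $\{\pm1\}$. The operator
$$
T_qu(z,y)=\mathbb E\,u\big(\sqrt q\,z+\sqrt{I-q}\,g,\ y\big)
$$
is a self-adjoint Markov operator on $L^2(\pi)$.

We use three standard facts. First, if $W'$ is a uniformly random frame, the overlap $\Omega=W'W^{\mathsf T}$ has density
$$
C_d\det(I-\Omega^{\mathsf T}\Omega)^{(d-2K-1)/2}\quad\text{on }\{\|\Omega\|<1\},\qquad C_d=e^{o(d)}; \tag{1}
$$
see [12]. Second, Borell's reverse hypercontractive inequality [7], with exponents $\frac12$ and $0$, states that for positive $u$,
$$
2\log\mathbb E\,u(g)\le\mathbb E_{g_1}\log\mathbb E_{g_2}\,u^2\Big(\frac{g_1+g_2}{\sqrt2}\Big). \tag{2}
$$
Third, for probability measures $\mu,\mu_0$ and any event $B$,
$$
\mu(B)\le\frac{\mathrm{KL}(\mu\|\mu_0)+\log2}{\log(1/\mu_0(B))}. \tag{3}
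$$

## 3 Multiscale capacity

Suppose we want the projected data to follow a law $\nu$ on $\mathbb R^K\times\{\pm1\}$. At resolution $F$, we compare how unlikely this is for one frame with how many frames can be told apart.

**Definition 1.** For $F\succeq0$ let
$$
D_F(\nu)=\mathrm{KL}(\nu T_q\,\|\,\pi),\qquad c(F)=\frac1{2K}\log\det(I+F),
$$
and let
$$
J_\alpha(\nu)=\sup_{F\succeq0}\big[\alpha D_F(\nu)-c(F)\big]\ge0 .
$$
The *multiscale capacity* of $\mathcal H$ at error $\delta$ is
$$
\alpha_\delta(\mathcal H)=\sup_{\substack{h\in\mathcal H,\ \nu\\ \nu(h(z)\ne y)\le\delta}}\ \inf_{F\succeq0}\ \frac{\log\det(I+F)}{2K\,D_F(\nu)},
$$
where a ratio with zero denominator is $+\infty$.

We give probability measures the weak topology. By the Donsker–Varadhan formula,
$$
D_F(\nu)=\sup\Big\{\int T_q\varphi\,d\nu:\ \varphi\text{ bounded Lipschitz},\ \int e^\varphi d\pi=1\Big\}. \tag{4}
$$
In particular, $J_\alpha$ is lower semicontinuous. The classification error is not continuous in $\nu$, but its jumps are small.

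**Proposition 2.** *Let $\mathcal H$ be regular, $J_\alpha(\nu)<\infty$ and $\eta>0$. Then $\nu$ has an open neighbourhood on which*
$$
\sup_{h\in\mathcal H}\big|\nu'(h\ne y)-\nu(h\ne y)\big|\le1/\alpha+\eta .
$$

*Proof.* Observe $z+\varepsilon g$, so that $F=\varepsilon^{-2}I$ and $\alpha D_F(\nu)\le\log(1/\varepsilon)+O(1)$. Put $\varepsilon'=\varepsilon(1+\log(1/\varepsilon))$ and $B=\{z+\varepsilon g\in\partial_{\varepsilon'}h\}$.

Under $\pi$, the event $B$ has probability at most $\mathbb E\,\gamma(\partial_{\varepsilon'+\varepsilon|g|}h)=O(\varepsilon')$. Under $\nu$, it has probability at least $\nu(\partial_\varepsilon h)-o(1)$ as $\varepsilon\to0$. So (3) gives $\sup_h\nu(\partial_\varepsilon h)\le1/\alpha+\eta/2$ for small $\varepsilon$.

By Strassen's theorem, every $\nu'$ close enough to $\nu$ can be coupled with it so that $y=y'$ and $|z-z'|<\varepsilon$, except with probability $\eta/2$. ∎

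## 4 Training error and the multiscale capacity

### 4.1 Capacity formula

**Theorem 3.** *Let $\mathcal H$ be regular. If $\alpha>\alpha_\delta(\mathcal H)$, then*
$$
\liminf_{d\to\infty}\mathbb E\,\mathrm{err}\ge\delta-\frac1\alpha .
$$
*If $\alpha<\alpha_\delta(\mathcal H)$, then*
$$
\limsup_{d\to\infty}\mathbb E\,\mathrm{err}\le\delta+\frac1\alpha+\sqrt{\frac{\log2}{2\alpha}} .
$$

This follows from a statement that does not involve the heads.

**Theorem 4.** *For every closed set $\mathcal C$ and every open set $\mathcal O$ of laws on $\mathbb R^K\times\{\pm1\}$,*
$$
\limsup_{d\to\infty}\frac1{Kd}\log\mathbb P(\exists W:\hat\nu_W\in\mathcal C)\le-\inf_{\mathcal C}J_\alpha,
$$
$$
\liminf_{d\to\infty}\frac1{Kd}\log\mathbb P(\exists W:\hat\nu_W\in\mathcal O)\ge-\inf_{\mathcal O}J_\alpha-\log2 .
$$

### 4.2 Proof of Theorem 4

A plain second moment produces a $\chi^2$ divergence, whereas $J_\alpha$ involves relative entropy. The following weights remove this mismatch.

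**Lemma 5.** *Let $\ell=d\nu/d\pi$ be bounded away from $0$ and $\infty$. For a matrix $0\preceq m\prec I$ put*
$$
F=2m(I-m)^{-1},\qquad q=2m(I+m)^{-1},\qquad \psi_m=\tfrac12T_q\log T_q\ell .
$$
*Then $\int\psi_m\,d\nu=\frac12D_F(\nu)$ and $\|T_m(\ell e^{-\psi_m})\|_{L^2(\pi)}\le1$.*

*Proof.* The first claim follows from self-adjointness. For the second, put $r=(I+m)/2$. Then $qr=m$ and $r(I-q)=I-r=(I-m)/2$. So a step of $T_q$ followed by a step of $T_r$ sends $z$ to
$$
\sqrt m\,z+\sqrt{I-m}\,(g_1+g_2)/\sqrt2 .
$$
For positive $u$, inequality (2) therefore gives $T_mu\le\exp(\frac12T_q\log T_ru^2)$ pointwise. If $\|u\|_2=1$, Jensen's inequality and self-adjointness yield
$$
\begin{aligned}
\int u\,T_m(\ell e^{-\psi_m})\,d\pi=\int e^{-\psi_m}\,T_mu\,d\nu
&\le\int\exp\Big(\frac12T_q\log\frac{T_ru^2}{T_q\ell}\Big)d\nu\\
&\le\Big(\int T_q\frac{T_ru^2}{T_q\ell}\,d\nu\Big)^{1/2}
=\Big(\int T_ru^2\,d\pi\Big)^{1/2}=1 .
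\end{aligned}
$$
Take $u$ proportional to $T_m(\ell e^{-\psi_m})$. ∎

**Upper bound.** Let $X$ be the input matrix. Let $G_R$ be the event that
$$
\|X\|^2\le Rn\qquad\text{and}\qquad\frac1n\sum_i\Big|\frac{|x_i|}{\sqrt d}-1\Big|\le d^{-1/4}.
$$
By Gaussian concentration, $\limsup_d d^{-1}\log\mathbb P(G_R^c)\to-\infty$ as $R\to\infty$. On $G_R$, every $\hat\nu_W$ lies in the compact set $\mathcal K_R=\{\nu:\int|z|^2d\nu\le KR\}$.

Fix $F$ and a function $\varphi$ as in (4). Averaging over a uniform frame $W'$, define
$$
S=\mathbb E_{W'}\exp\sum_i\varphi(W'x_i,y_i),\qquad\text{so that }\mathbb ES=1 .
$$
Fix data in $G_R$ and any frame $W$. By (1), the event $\|\Omega-\sqrt q\|\le1/d$ has probability $e^{-Kd\,c(F)+o(d)}$. Given $\Omega$, we can write $W'=\Omega W+(I-\Omega\Omega^{\mathsf T})^{1/2}U$, where $U$ is a uniform frame orthogonal to $W$.

The vector $Ux_i$ is distributed as $(|x_i|^2-|Wx_i|^2)^{1/2}$ times the first $K$ coordinates of a uniform unit vector in $\mathbb R^{d-K}$. Its Wasserstein-1 distance from $\gamma$, averaged over $i$, is therefore $o(1)$, uniformly on $G_R$ and in $W$. Conditioning on the overlap event and applying Jensen's inequality gives
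$$
S\ge\exp\Big(Kd\Big[\alpha\int T_q\varphi\,d\hat\nu_W-c(F)\Big]-o(d)\Big)\qquad\text{for all }W .
$$

Let $t<\inf_{\mathcal C}J_\alpha$. By (4), the open sets $\{\nu:\alpha\int T_q\varphi\,d\nu-c(F)>t\}$ cover $\mathcal C\cap\mathcal K_R$. Take a finite subcover and apply Markov's inequality to each corresponding $S$. The probability in the theorem is then at most $e^{-Kdt+o(d)}+\mathbb P(G_R^c)$, as required.

**Lower bound.** Fix $\nu\in\mathcal O$ with $J_\alpha(\nu)<\infty$. We may assume that its density $\ell$ is continuous and bounded away from $0$ and $\infty$. Indeed, the following changes can be made within $\mathcal O$, with an arbitrarily small increase of $J_\alpha$.

1. Replace $\nu$ by $\nu T_{\rho I}$ with $\rho$ close to $1$. No $D_F$ increases, since $T_{\rho I}$ commutes with $T_q$. The new law has a continuous density and finite relative entropy, which bounds every $D_F$.
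2. Pass to the law $\nu'$ with density proportional to $\min(\ell,B)$. Then $\nu=(1-p)\nu'+p\nu''$, with $p\to0$ as $B\to\infty$. The chain rule gives $(1-p)D_F(\nu')\le D_F(\nu)+H(p)$, where $H$ is the binary entropy in nats.
3. Mix with a small multiple of $\pi$. By convexity, no $D_F$ increases.

For $\eta>0$ let $\mathcal T$ be the set of $\mu\in\mathcal O$ such that $\int\psi_m\,d\mu\le\int\psi_m\,d\nu+\eta$ for all $m$. Put
$$
Z=\mathbb E_W\Big[\mathbf 1\{\hat\nu_W\in\mathcal T\}\prod_i\ell(Wx_i,y_i)\Big].
$$
The functions $\psi_m$ are uniformly bounded and extend continuously to the compact parameter set $0\preceq m\preceq I$. The uniform law of large numbers under $\nu$ gives $\mathbb EZ\to1$.

Consider two frames with overlap $\Omega$. Take the polar decomposition $\Omega=Om$ and put $m'=OmO^{\mathsf T}$. The pair $(z,z')=(Wx,W'x)$ has the law of
$$
\big(\sqrt m\,v+\sqrt{I-m}\,g,\ \ \sqrt{m'}\,Ov+\sqrt{I-m'}\,g'\big)
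$$
with independent standard Gaussians $v,g,g'$. Conditioning on $(v,y)$, the Cauchy–Schwarz inequality and Lemma 5 give
$$
\mathbb E\big[(\ell e^{-\psi_m})(z,y)\,(\ell e^{-\psi_{m'}})(z',y)\big]\le1 .
$$
By the definition of $\mathcal T$, the pair contributes at most $\exp(\frac n2D_F+\frac n2D_{F'}+2n\eta)$ to $\mathbb EZ^2$. Here $F$ and $F'$ correspond to $m$ and $m'$ as in Lemma 5.

Write $d'=d-2K-1$. Since $D_F$ is bounded, $nD_F\le Kd'(J_\alpha(\nu)+c(F))+o(d)$ uniformly in $F$. The contribution is thus at most
$$
e^{KdJ_\alpha(\nu)+2n\eta+o(d)}\Big(\frac{\det(I+m)}{\det(I-m)}\Big)^{d'/2}.
$$
After multiplication by the density (1), the determinants combine to $\det(I+m)^{d'}\le2^{Kd}$. Hence
$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-Kd(J_\alpha(\nu)+\log2)-2n\eta-o(d)} .
$$
Let $\eta\to0$. ∎

### 4.3 Proof of Theorem 3

Take the union of the neighbourhoods from Proposition 2 over all $\nu$ with $J_\alpha(\nu)=0$. On the part of $\mathcal K_R$ outside this union, $J_\alpha$ has a positive minimum. By Theorem 4, all $\hat\nu_W$ lie in the union with probability tending to one. Thus
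$$
\liminf_{d}\mathbb E\,\mathrm{err}\ge\inf\{\nu(h\ne y):h\in\mathcal H,\ J_\alpha(\nu)=0\}-\frac1\alpha. \tag{5}
$$

Next fix $h$ and $\nu$ with $J_\alpha(\nu)<\infty$, and put $t=\nu(h\ne y)+1/\alpha+\eta$. Theorem 4, Proposition 2 and McDiarmid's inequality give
$$
e^{-Kd(J_\alpha(\nu)+\log2)-o(d)}\le\mathbb P(\mathrm{err}\le t)\le e^{-2n(\mathbb E\,\mathrm{err}-t)_+^2}.
$$
Consequently,
$$
\limsup_{d}\mathbb E\,\mathrm{err}\le\nu(h\ne y)+\frac1\alpha+\sqrt{\frac{J_\alpha(\nu)+\log2}{2\alpha}}. \tag{6}
$$
Finally, $J_\alpha(\nu)=0$ holds exactly when $\alpha\le\inf_Fc(F)/D_F(\nu)$. So (5) and (6) prove the theorem. ∎

## 5 Threshold networks

We now consider heads $h(z)=f(\operatorname{sgn}(Az+b))$, where $f:\{\pm1\}^K\to\{\pm1\}$ is the decoder and $A,b$ are free. The *alternation* of $f$ is the largest number of times its value changes along a coordinatewise increasing chain.

Monotone decoders have alternation at most one. By Markov's theorem [19], the least number of NOT gates in an AND/OR circuit for a decoder of alternation $M\ge1$ is $\log_2M+O(1)$.

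For $\lambda>1$ define $\delta(\lambda)\in(0,\frac12)$ by $\log2-H(\delta(\lambda))=(\log2)/\lambda$. For $\lambda\le1$ put $\delta(\lambda)=0$. We say that a sequence of families *stores $\kappa=\kappa_K$ bits per weight* if, at every load $\alpha=\lambda\kappa$ with $\lambda$ fixed, both the lower and the upper limit in $d$ of $\mathbb E\,\mathrm{err}$ tend to $\delta(\lambda)$ as $K\to\infty$.

**Theorem 6.**

*(a) Let $1\le M=M_K\le K$. Networks whose decoder has alternation at most $M$ store*
$$
\kappa=\tfrac12\log_2K+\log_2\min\{M,\sqrt K\}
$$
*bits per weight. One fixed decoder attains this value. For $M=1$ it is monotone.*

*(b) Intersections of $K$ halfspaces store $\kappa=\frac12\log_2\log K$ bits per weight.*

From here on $L=\log K$, $K$ is large, and $o(1)$ refers to $K\to\infty$. The constructions are in Appendix B. The converse in (a) needs the following estimate, proved in Appendix A.

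**Proposition 7.** *Let $\zeta\sim N(0,Q)$ in $\mathbb R^K$ have unit variances, and let $K\le N\le K^3$. There is a positive diagonal matrix $E=\operatorname{diag}(\varepsilon_j)$ with*
$$
\log\det(I+E^{-1}QE^{-1})\le K\log N+O(K)
$$
*such that, for all $b$ and all $v$ with $|v_j|\le4L\varepsilon_j$,*
$$
d_{\mathrm{TV}}\big(\operatorname{sgn}(\zeta+b),\operatorname{sgn}(\zeta+b+v)\big)\le L^{15}\sqrt{K/N}.
$$

*Proof of the converse in Theorem 6.* By (5), it suffices to consider $h$ and $\nu$ with $J_\alpha(\nu)=0$. Then $D_F(\nu)\le c(F)/\alpha$ for every $F$.

We will find an observation with $c(F)\le(1+o(1))\kappa\log2$ from which $h(z)$ can be guessed with $\nu$-probability $1-o(1)$, uniformly in $h$ and $\nu$. Under $\pi$, any such guess agrees with $y$ with probability $\frac12$. Data processing then gives
$$
\log2-H\big(\nu(h\ne y)\big)\le(\log2)/\lambda+o(1),
$$
and hence $\nu(h\ne y)\ge\delta(\lambda)-o(1)$.

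Normalize the rows of $A$ to unit length. A constant unit can be absorbed into the decoder and replaced by a unit that the decoder ignores.

(a) Suppose $M\le\sqrt K$. Apply Proposition 7 with $Q=AA^{\mathsf T}$ and $N=KM^2L^{32}$, and observe $U=Az+b+Eg$. Then $c(F)\le\frac12\log N+O(1)$, as required.

Let $B$ be the event that $f\circ\operatorname{sgn}$ is not constant on the box with corners $U\pm L\varepsilon$. We have $\|g\|_\infty\le L$ with probability $1-o(1)$. In that case $f(\operatorname{sgn}U)=h(z)$ outside $B$.

Let $a(\sigma)\in\{0,\dots,M\}$ be the largest number of changes of $f$ on an increasing chain from $(-1,\dots,-1)$ to $\sigma$. This function is monotone, and its parity determines $f$. Under $\pi$, therefore,
$$
\mathbb P(B)\le\mathbb E\big[a(\operatorname{sgn}(Az+b+2L\varepsilon))-a(\operatorname{sgn}(Az+b-2L\varepsilon))\big]+o(1)\le\frac1L+o(1).
$$
Since $D_F(\nu)=O(1)$, inequality (3) shows that $B$ also has probability $o(1)$ under $\nu$.

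If $M>\sqrt K$, take $\varepsilon_j=1/(KL^2)$ instead. Bound $\mathbb P(B)$ by a union bound over the units, and $c(F)$ by Hadamard's inequality.

(b) We use two known bounds. The maximum of $K$ jointly Gaussian variables of unit variance lies in a given interval of length $s$ with probability $O(s\sqrt L)$; this is Nazarov's inequality [9]. An intersection of $K$ halfspaces separates two $\rho$-correlated standard Gaussian vectors with probability $O(\sqrt{(1-\rho)L})$ [17].

Let $U_1$ and $U_0$ be the normalized observations with $F_1=L^4I$ and $F_0=(L\log L)I$, where $U_0$ is obtained from $U_1$ by further noise. The triple $(U_1,U_0,y)$ has relative entropy $D_{F_1}(\nu)=O(1)$. By (3), its events of probability $o(1)$ under $\pi$ also have probability $o(1)$ under $\nu$.

Put $\tilde h(u)=h(q_1^{-1/2}u)$, so that $\tilde h(U_1)=h(z+g/L^2)$. The noise $g/L^2$ moves every preactivation by at most $1/L$ with probability $1-o(1)$. Nazarov's inequality, applied to $U_1$, thus gives $\tilde h(U_1)=h(z)$ with $\nu$-probability $1-o(1)$. The second bound gives $\tilde h(U_0)=\tilde h(U_1)$ with $\nu$-probability $1-o(1)$. Finally, $c(F_0)=(\frac12+o(1))\log L$. ∎

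## 6 Discussion

Theorem 3 reduces the storage problem to a variational problem on $\mathbb R^K$, with an error that does not depend on the width, the depth or the size of the weights. Theorem 6 shows that the decoder matters at leading order. Monotone circuits of any size reach only half of the counting bound, and about $\frac12\log_2K$ negations recover the other half.

The results have three limitations. The input dimension tends to infinity first. The constructions allow a vanishing fraction of errors, although the converses apply to exact fitting as well. Finally, the formula does not give exact thresholds for models of bounded capacity. That would require closing the one-bit gap in Theorem 4.

## Appendix A: Proof of Proposition 7

Adding $g/N$ to $\zeta+b$ changes its sign vector with probability at most $K/N$. We therefore work with $Z\sim N(b,\Sigma)$, where $\Sigma=Q+N^{-2}I$.

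Let $s_j(S)\in[1/N,\sqrt2]$ be the standard deviation of $Z_j$ given $Z_{S\setminus j}$. Put
$$
\phi_j(S)=s_j(S)^{-2},\qquad\tilde s_j(S)=\min_ks_j(S\cup k).
$$
Write $\mathbf S_p$ for a random subset containing each index independently with probability $p$, and fix $p=L^{-2}$. Let $r_j$ be the largest number with $\mathbb P(\tilde s_j(\mathbf S_p)\ge r_j)\ge\frac34$. We take $\varepsilon_j^2=r_j/N$.

**Step 1: the determinant.** The union of $\lceil8L\rceil$ independent copies of $\mathbf S_p$ yields, with positive probability, a set $S$ with $|S|\le20K/L$ and $\tilde s_j(S)\le r_j$ for all $j$.

Decreasing $E$ increases the determinant. So replace $\varepsilon_j^2$ by $N^{-2}$ for $j\in S$, and by $\tilde s_j(S)/N\le\tilde s_j(S)^2$ for $j\notin S$. Call the resulting matrix $\tilde E$.

Let $\Gamma$ be the covariance of $Z_{S^c}$ given $Z_S$, with correlation matrix $\rho$. Put $\theta_j^2=\min_{k\ne j}(1-\rho_{jk}^2)$, attained at $k(j)$. Then $\tilde s_j(S)^2=\Gamma_{jj}\theta_j^2$ and $\theta_{k(j)}\le\theta_j$.

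In a Gaussian vector with covariance $\rho+\operatorname{diag}(\theta_j^2)$, coordinate $j$ has variance at most $2$. Given coordinate $k(j)$, it has variance at most $3\theta_j^2$. Write the determinant as a product of conditional variances, once in increasing and once in decreasing order. In one of these orders $k(j)$ precedes $j$. Hence
$$
\det\big(\rho+\operatorname{diag}(\theta_j^2)\big)^2\le\prod_{j\notin S}6\theta_j^2,
\qquad\text{so}\qquad
\det\big(\Gamma+\operatorname{diag}(\tilde s_j(S)^2)\big)\le\prod_{j\notin S}4\tilde s_j(S).
$$
Since $N^{-2}I\preceq\Sigma$, we have $\Sigma+\tilde E^2\preceq2\big(\Sigma+\operatorname{diag}(\tilde s_j(S)^2\mathbf 1_{j\notin S})\big)$. It follows that
$$
\det(\Sigma+\tilde E^2)/\det\tilde E^2\le8^KN^{K+|S|}.
$$
This proves the first claim, because $|S|\log N\le60K$.

**Step 2: grouping the coordinates.** For $S\subseteq[K]\setminus j$ put
$$
\Delta_j(S)=\phi_j(S)+\sum_k\big(\phi_j(S\cup k)-\phi_j(S)\big).
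$$
Call $S$ *bad for $j$* if $\Delta_j(S')>L^4/r_j^2$ for every $S'\supseteq S$. The bad sets form an increasing family.

We argue as in the pinning lemma [22]. The range of $\log\phi_j$ has length at most $7L$. Differentiating $\mathbb E\log\phi_j(\mathbf S_u)$ in $u$ therefore gives some $u\in[p/2,p]$ with
$$
\mathbb E\sum_k\log\frac{\phi_j(\mathbf S_u\cup k)}{\phi_j(\mathbf S_u)}\le14L^3 .
$$
With probability at least $\frac34-\frac15$, this sum is at most $70L^3$ and $\max_k\phi_j(\mathbf S_u\cup k)\le r_j^{-2}$. In that case $x-x'\le x\log(x/x')$ gives $\Delta_j(\mathbf S_u)\le L^4/r_j^2$. So $\mathbf S_{p/2}$ is bad with probability less than $\frac12$.

The Park–Pham theorem [26] states the following. If an increasing family on at most $K$ elements contains $\mathbf S_u$ with probability less than $\frac12$, then there is a family $\mathcal G$ such that every member contains some $G\in\mathcal G$ and $\sum_{G\in\mathcal G}(u/(CL))^{|G|}\le\frac12$. Here $C$ is universal. With $\tau=L^{-4}$, the bad sets for $j$ thus have a cover $\mathcal G_j$ satisfying $\sum_{G\in\mathcal G_j}(2\tau)^{|G|}\le\frac12$.

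Say that a set $B$ *serves* $j$ if $j\in B$ and
$$
\sum_{G\in\mathcal G_j}\tau^{|G\setminus B|}<1. \tag{7}
$$
For $B=\mathbf S_\tau$ this sum has mean at most $\frac12$, and it is independent of whether $j\in B$. So $B$ serves $j$ with probability at least $\tau/2$. Hence some $\lceil L^6\rceil$ sets serve all indices, and they do not depend on $b$. We shift one group at a time, so assume that $v$ is supported on indices served by one set $B$.

**Step 3: revealing the other signs.** We use an adaptive Gaussian localization, in the spirit of [13]. For each $k\notin B$ observe $Y_{k,l}=Z_k+2^{-l}g_{k,l}$ for $l=0,1,\dots$, and stop at the first $l$ with $|Y_{k,l}|>L2^{-l}$. Given all observations $Y$, the vector $Z$ is Gaussian with precision $\Sigma^{-1}+\operatorname{diag}(w_k)$. Here $w_k$ is the sum of $4^l$ over the levels observed, and $w_k=0$ on $B$.

Let $\mathcal E$ be the event that $|Z_k|>2L2^{-\lceil L^2\rceil}$ and $|g_{k,l}|\le L$ for all $k\notin B$ and $l\le\lceil L^2\rceil$. Then $\mathbb P(\mathcal E^c)\le e^{-L^2/4}$. On $\mathcal E$, the last observation of $Z_k$ has the sign of $Z_k$. Since the procedure did not stop earlier, also $w_k\le L^3/\min(Z_k^2,1)$.

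For a served index $j$, let $\sigma_j\ge1/N$ be the standard deviation of $Z_j$ given $Y$ and $Z_{B\setminus j}$. Then
$$
\sigma_j^{-2}=\min\Big\{x^{\mathsf T}\Sigma^{-1}x+\sum_kw_kx_k^2:\ x_j=1,\ x_{B\setminus j}=0\Big\}.
$$
For $B\setminus j\subseteq S\subseteq[K]\setminus j$, insert $x_k=\phi_j(S)\operatorname{Cov}(Z_k,Z_j\mid Z_S)$. The formula for partial correlations gives
$$
\sigma_j^{-2}\le\phi_j(S)+\sum_{k\notin S\cup j}w_k\,s_k(S\cup j)^2\big(\phi_j(S\cup k)-\phi_j(S)\big). \tag{8}
$$

Fix $0<t\le\tau$. Starting from $T=\emptyset$, scan the indices $k\notin B$ in increasing order, and add $k$ to $T$ if $|Z_k|\le t\,s_k(T\cup j)$. If $G\subseteq T$, then each $k\in G$ satisfies $|Z_k|\le t\,s_k((G\cap[k-1])\cup j)$. Successive conditioning gives $\mathbb P(G\subseteq T\mid Z_j)\le t^{|G|}$.

Every exponent in (7) is positive. Hence, given $Z_j$, the set $T\cup(B\setminus j)$ is bad with probability at most $t/\tau$.

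If it is not bad, it has a superset $S$ with $\Delta_j(S)\le L^4/r_j^2$. Every $k\notin S\cup j$ then satisfies $\min(|Z_k|,1)\ge t\,s_k(S\cup j)$. On $\mathcal E$, inequality (8) gives $\sigma_j^{-2}\le L^7/(tr_j)^2$. Thus
$$
\mathbb P(\mathcal E,\ \sigma_j<s\mid Z_j)\le L^8s/r_j\qquad\text{for all }s>0 .
$$
Also $\mathbb P(|Z_j|<s)\le s$. Summing over dyadic $s\in[1/N,1]$, we obtain
$$
\mathbb E\frac1{\sigma_j^2+Z_j^2}\le\frac{L^{10}}{r_j}. \tag{9}
$$

**Step 4: integration by parts.** Let $\Psi\in[0,1]$ be any function of the sign vector, with the signs outside $B$ replaced by those of the last observations. Given $Y$, let $\varrho$ be the density of $Z_B$ and $P$ its precision matrix. Define
$$
\chi_j(x)=e^{-x^2/(2\sigma_j^2)}\cos(Lx/\sigma_j),\qquad
\xi_j=-\frac{\partial_j\big(\chi_j(z_j)\varrho(z)\big)}{\varrho(z)}\Big|_{z=Z_B}.
$$
As a function of $Z_j$, $\Psi$ is constant on each half-line, and $\chi_j(0)=1$. Moreover, $Y$ does not depend on $b_B$. Therefore $\partial_{b_j}\mathbb E\Psi=\mathbb E[\Psi\xi_j]$. Gaussian integration by parts gives
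$$
\mathbb E[\xi_j\xi_k\mid Y]=P_{jk}\,\mathbb E[\chi_j\chi_k\mid Y]+\mathbf 1_{j=k}\,\mathbb E[(\chi_j')^2\mid Y].
$$
Given $Y$ and $Z_{B\setminus j}$, the variable $Z_j$ has variance $\sigma_j^2$, so $\chi_j(Z_j)$ has mean at most $e^{-L^2/4}$ in absolute value. The off-diagonal entries are thus at most $N^2e^{-L^2/4}$ in absolute value. Since $P_{jj}=\sigma_j^{-2}$, the diagonal entries are $O(L^2)\,\mathbb E[(\sigma_j^2+Z_j^2)^{-1}\mid Y]$. By (9), for every $b$,
$$
|v\cdot\nabla_b\mathbb E\Psi|^2\le\mathbb E\Big(\sum_jv_j\xi_j\Big)^2\le L^{13}\sum_j\frac{v_j^2}{r_j}\le L^{16}\frac KN .
$$
Integrating along the shift, each group contributes at most $L^8\sqrt{K/N}+2e^{-L^2/4}$ to the total variation distance. Sum over the $\lceil L^6\rceil$ groups and add $2K/N$. ∎

## Appendix B: Constructions for Theorem 6

It suffices to find a head $h$ such that, uniformly in $F$,
$$
\|T_qh\|_2^2\le\frac{c(F)}{\kappa\log2}+o(1). \tag{10}
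$$
Indeed, let $\theta=1-2\delta(\lambda)$ and $d\nu=(1+\theta yh(z))\,d\pi$, so that $\nu(h\ne y)=\delta(\lambda)$. The function
$$
\Lambda(s)=\log2-H\big(\tfrac{1-s}2\big)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}
$$
satisfies $\Lambda(\theta s)\le s^2\Lambda(\theta)$ for $|s|\le1$, and $\lambda\Lambda(\theta)\le\log2$. Since $D_F(\nu)=\mathbb E\,\Lambda(\theta T_qh)$, inequality (10) gives $J_\alpha(\nu)=o(\kappa)$. Then (6) bounds the error by $\delta(\lambda)+o(1)$.

The left side of (10) is at most one, so a factor $1+o(1)$ on the right is harmless. It equals $\mathbb E\,h(z)h(z')$, where $z'=qz+\sqrt{I-q^2}\,g$. It also equals $\sum_k\langle h_k,q^{\otimes k}h_k\rangle$, where $h_k$ are the normalized Hermite tensors of $h$. In particular it increases with $F$.

### B.1 Symmetric heads

The next lemma is a Gaussian version of an averaging argument of Galicza and Pete [15].

**Lemma 8.** *Suppose $h$ depends only on the projection onto a subspace $V$, and is invariant under a finite orthogonal group acting irreducibly on $V$. Then, for $0<\varepsilon<1$,*
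$$
\|T_qh\|_2^2\le\frac{K\,c(F)}{\dim V\cdot\log(1/\varepsilon)}+\|T_{(1-\varepsilon^2)I}h\|_2^2 .
$$

*Proof.* Let $\Pi$ project onto the eigenspaces of $q$ with eigenvalue above $1-\varepsilon^2$. Its rank is at most $Kc(F)/\log(1/\varepsilon)$, and $q\preceq\Pi+(1-\varepsilon^2)(I-\Pi)$. For $k\ge1$, convexity of $s\mapsto(1-\varepsilon^2)^s$ gives
$$
q^{\otimes k}\preceq\frac1k\sum_{i=1}^k\Pi_i+(1-\varepsilon^2)^kI,
$$
where $\Pi_i$ acts on the $i$-th factor. The group average of the compression of $\Pi$ to $V$ is scalar. So $\langle h_k,\Pi_ih_k\rangle\le\|h_k\|^2\operatorname{rank}\Pi/\dim V$. Sum over $k$. ∎

In part (a) we may assume that $K$ is even, since a unit can be ignored, and that $M\le\sqrt K$.

*Part (a) with $M<L^5$.* Let $h=1$ if $|z_j|\le t$ for some $j\le K/2$, and $h=-1$ otherwise. This is an OR of ANDs of $K$ threshold units. Choose $t$ so that $p=\mathbb P(|z_1|\le t)$ satisfies $(1-p)^{K/2}=\frac12$. Then $t=O(1/K)$.

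Apply Lemma 8 with signed permutations and $\varepsilon=L/K$. At correlation $1-\varepsilon^2$ we have $\mathbb P(|z_1'|\le t\mid z_1)\le t/\varepsilon=o(1)$. The last term of the lemma is therefore $4(1-2p+o(p))^{K/2}-1=o(1)$. This gives (10).

*Part (b).* Let $\bar z$ be the mean of the coordinates. Let $h=1$ exactly when $z_j-\bar z\le t$ for all $j$, where $\mathbb P(z_1\le t)^K=\frac12$. Then $t\sim\sqrt{2L}$.

Apply Lemma 8 with permutations acting on $\mathbf 1^\perp$ and $\varepsilon^2=(\log L)/L$. By Nazarov's inequality, dropping $\bar z$ changes the last term by $o(1)$. Given $z_1>t$, the overshoot is of order $1/t$, and $\varepsilon^2t\gg\varepsilon\gg1/t$. Hence $\mathbb P(z_1'>t\mid z_1>t)=o(1)$. The same product calculation gives (10).

### B.2 Truncated parity

It remains to treat $L^5\le M\le\sqrt K$. Let $f(\sigma)=(-1)^s$, where $s$ is $\frac12\sum_j\sigma_j$ clipped to $[-\lfloor M/2\rfloor,\lfloor M/2\rfloor]$. Its alternation is at most $M$.

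Take $b=0$ and $t=M^2/(KL)$. Let $A$ produce the $K/2$ pairs of preactivations $tz_{2j}\pm z_{2j-1}$. Before clipping, $s$ has mean zero and variance at most $Kt=M^2/L$. Up to $o(1)$ in $L^2$ and a global sign, we may therefore replace $h$ by the product of all $K$ signs.

Put $\varepsilon=L^3/K$, so that $t/\varepsilon^2=KM^2/L^7$. For (10) it suffices to show that $\|T_qh\|_2=o(1)$ whenever $\det(I+F)\le(t/\varepsilon^2)^K$.

Let $G=\varepsilon^2A^{-\mathsf T}(I+F)A^{-1}$. Since $\det(A^{\mathsf T}A)=(2t)^K$, we have $\det G\le2^{-K}$. Also $G\succeq K^{-2}I$. So at least $K/(3L)$ eigenvalues of $G$ are below one.

Now increase $F$ by $\varepsilon^{-2}A^{\mathsf T}A$, and let $R=I-q$ for the new $q$. Then
$$
ARA^{\mathsf T}=\varepsilon^2(I+G)^{-1},\qquad\|R\|\le\varepsilon^2/t^2,\qquad Az'=Az+v-ARz .
$$
Here $v$ is a centred Gaussian vector independent of $z$, with covariance between $ARA^{\mathsf T}$ and $2ARA^{\mathsf T}$.

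Each coordinate of $ARz$ has standard deviation at most $\varepsilon^2/t$. Dropping this term changes some sign with probability $O(KL\varepsilon^2/t)+o(1)=o(1)$.

We have $\mathbb E|v|^2\ge\varepsilon^2K/(6L)$ and $\operatorname{Cov}(v)\preceq2\varepsilon^2I$. So with probability $1-o(1)$,
$$
\|v\|_\infty\le L\varepsilon=o(t),\qquad|v|^2\ge\frac{\varepsilon^2K}{12L},\qquad\text{and hence}\quad\|v\|_1\ge\frac L{12}.
$$
Fix such a $v$. The pairs of preactivations are independent, and each has joint density at most $1/t$. A shift $(v^+,v^-)$ therefore flips exactly one sign of a pair with probability between $(|v^+|+|v^-|)/4$ and $\frac12$. The conditional correlation of the two parities thus lies between $0$ and $e^{-\|v\|_1/2}=o(1)$. This proves (10) and completes the proof of Theorem 6. ∎
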